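# Truncation Is Worst-Case Optimal Among Efficient Defenses Against Sparse Attacks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Truncated linear classifiers are asymptotically optimal against $\ell_0$-bounded attacks on two Gaussian classes with independent coordinates. We determine what efficient classifiers can guarantee when the coordinates are correlated. Let $\kappa$ be the largest ratio between the variance of a coordinate and its variance given the other coordinates. In dimension $d$, truncation always tolerates the optimal attack budget divided by $\sqrt\kappa\log d$. Our main result is that no polynomial-size classifier, however it is trained, improves the exponent of this guarantee. We use a complexity assumption that follows, for example, from the quasi-polynomial hardness of factoring. In particular, there are two Gaussians for which $d^{1-\epsilon}$ corruptions cost the optimal classifier asymptotically nothing, while $d^\epsilon$ corruptions reduce every efficient classifier to guessing. The proof rests on an unconditional structure theorem for signed measures with sparse marginals.**

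***Index Terms*—Robust classification, sparse attack, Gaussian mixture, computational hardness.**

## I. Introduction

A sparse attack overwrites a few coordinates of an input with arbitrary values. Beliaev, Delgosha, Hassani, and Pedarsani [1] defend against it by *truncation*, which discards the extreme terms of an inner product. The method costs little more than a sort. They prove that it is asymptotically optimal for Gaussian mixtures with diagonal covariance, and then apply it to images.

Pixels, however, are strongly correlated. In principle this helps the defender, since a corrupted coordinate can disagree with what the others predict. Truncation performs no such check, so one might expect a more elaborate network to guarantee far more. We show that it cannot. Our contributions are as follows.

- We prove a computational lower bound for two Gaussian classes with known parameters. There are mixtures with $\kappa\le d^\beta$ on which the optimal classifier tolerates $d^\alpha$ corruptions, while every efficient classifier fails at any prescribed exponent above $\max\{\alpha-\beta/2,0\}$.
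- We show that truncation succeeds at every exponent below $\alpha-\beta/2$, for every covariance with $\kappa\le d^\beta$. The lower bound is therefore tight for all $0<\alpha<1$ and $\beta>0$.
- As the main tool, we show that every constraint system can be extended so that a signed measure on its solutions with nearly sparse marginals is imitated by a sparse signed measure. The admissible sparsity is nearly the total size of the marginals.

Section II reviews earlier work, and Section III fixes the model. Section IV constructs the hard mixtures, and Section V states the classification theorems. Section VI concludes. Proofs are in the appendices.

## II. Related Work

Truncated classifiers were introduced in [2]. The matching bounds of [1], [2] require a diagonal covariance, and [3] treats independent non-Gaussian noise. Both [1] and [2] also give bounds for general covariance, one of which we use. For convex perturbation sets, linear classifiers are optimal for two Gaussians [4], so a small optimal classifier always exists.

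Computational barriers to robustness were exhibited by Bubeck, Lee, Price, and Razenshteyn [5]. The closest result to ours is due to Degwekar, Nakkiran, and Vaikuntanathan [6], who construct tasks with robust classifiers but no efficient ones. Their samples contain encoded values of a hard function, or codewords in modular arithmetic. We borrow from [5], [6] the idea of an easy label feature that the attacker erases. Our clean data are Gaussian, and the hard instance is supplied by the attack.

Finding sparse solutions of linear systems is hard to approximate [7], and related decoding problems remain hard with preprocessing [8]. Those results give factors $2^{\log^{1-\epsilon}d}$. Larger factors for lattice and coding problems have been reported recently; see [9], [10]. An approximation gap alone does not give our theorem. We need one subspace that serves all instances, an unambiguous label, and stability under noise with the correct exponent.

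Encoding assignments by indicator vectors with consistent marginals goes back to [7]. Lemma 2 adapts standard properties of expander sketches [11]. Passing from short lists of local values to global solutions is in the spirit of [12], [13].

## III. Problem Setup

Let $y$ be uniform on $\{\pm1\}$ and $x\sim\mathcal N(y\mu,\Sigma)$ in $\mathbb R^d$, where $\Sigma\succ0$ and $\mu^T\Sigma^{-1}\mu=1$. Without an attack, the optimal error is $\bar\Phi(1)$, where $\bar\Phi$ is the standard normal tail. The robust error of a classifier $\mathcal C$ and its optimum are

$$\mathcal L(\mathcal C,k)=\mathbb P\big(\exists x':\|x'-x\|_0\le k,\ \mathcal C(x')\ne y\big),\qquad \mathcal L^*(k)=\inf_{\mathcal C}\mathcal L(\mathcal C,k).$$

The truncated classifier $\mathcal C_w^{(k)}$ removes the $k$ largest and $k$ smallest products $w_ix_i'$ and returns the sign of the remaining sum, with $\operatorname{sgn}(0)=1$. We measure correlation by

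$$\kappa=\max_i\ \Sigma_{ii}(\Sigma^{-1})_{ii}.$$

This equals 1 for diagonal $\Sigma$ and never exceeds the condition number.

A sequence of classifiers is *efficient* if, for some polynomial $p$, it is computed by Boolean circuits of size $p(d)$. The circuits receive each coordinate rounded down to a multiple of $2^{-p(d)}$ and clipped to $[-2^{p(d)},2^{p(d)}]$. They may depend arbitrarily on $\mu$ and $\Sigma$, so training is unrestricted.

*Assumption 1:* There are disjoint languages $L_+,L_-$, each with witnesses checkable by polynomial-size circuits, such that for every $c$ and infinitely many $n$, no circuit of size $2^{(\log n)^c}$ separates their strings of length $n$.

This is a quasi-polynomial, nonuniform version of the inseparability of disjoint NP pairs [14]. It holds if any language in $\mathrm{NP}\cap\mathrm{coNP}$, such as the decision version of factoring, has no circuits of quasi-polynomial size.

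## IV. The Proposed Construction

### A. Systems and Hashes

Fix a large $n$ and an alphabet size $2\le M\le2^n$. Call a quantity *moderate* if it is at most $2^{(\log n)^c}$, with $c$ independent of $n$ and $M$. The symbol $\Gamma$ denotes a moderate quantity that may change between occurrences.

A *system* $W$ is a moderate number of *wires*, taking values in $[M]$, together with constraints on at most three wires each. Let $\mathcal X$ be its set of solutions. An *extension* adds moderately many wires, each defined as a function of at most two earlier wires. It is again a system, and we identify its solutions with $\mathcal X$.

Given a set $U$ of wires, let $N$ be the least power of two with $N\ge\max\{n,|U|\}$. Lemma 1 supplies maps $g_1,\dots,g_D:[M]^2\to[M]$, where $D=128N^2$. List $U$, with repetitions, as a tuple of length $2^\ell$, where $\ell=\lceil\log_2|U|\rceil$. The *hashes of $U$* are the identity when $\ell=0$, and otherwise the maps

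$$h_{\omega_1,\dots,\omega_\ell}(\xi,\xi')=g_{\omega_\ell}\big(h_{\omega_1,\dots,\omega_{\ell-1}}(\xi),\,h_{\omega_1,\dots,\omega_{\ell-1}}(\xi')\big),\tag{1}$$

where $\xi,\xi'$ are the two halves of the tuple. Since $D^\ell$ is moderate, an extension can contain all these hashes as wires.

### B. Sparse Marginals

Throughout, a *measure* is a real-valued, possibly signed, function on a finite set. For a measure $\rho$ on $\mathcal X$, let $\rho_T\in\mathbb R^{[M]^T}$ be its marginal on the wires $T$, and put

$$F_{W,r}\,\rho=(\rho_T)_{T\subseteq W,\ 1\le|T|\le r}.$$

We call $\rho$ *$(s,\eta)$-sparse on $(W,r)$* if this vector has $\ell_1$ mass at most $\eta$ outside some set of at most $s$ entries. The support of $\rho$ itself may be exponentially large, because marginals can cancel. The next theorem shows that, after an extension, a small support suffices.

*Theorem 1:* Fix an integer $j\ge0$ and let $r=j+10$. Every system $W$ has an extension $W^*$ and a moderate $\Gamma$ with the following property, provided $M\ge\Gamma$. If $\rho$ is $(M^j/\Gamma,\eta)$-sparse on $(W^*,r)$, then some measure $\nu$ on $\mathcal X$ satisfies

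$$\|\nu\|_0\le\Gamma M^j,\qquad \|F_{W,r}(\rho-\nu)\|_1\le\Gamma\eta .$$

The exponents in the moderate bounds depend only on $j$ and the exponent bounding $|W|$.

### C. The Mixture

Fix an integer $j\ge1$ and exponents $a>0$, $b\ge0$ with $a+b<1$. Writing the verifiers of Assumption 1 gate by gate gives a system whose wires include a string $z\in\{0,1\}^n$ and a label $y$. A pair $(z,y)$ occurs in a solution exactly when $z\in L_y$. Add the hashes of $z$ to obtain $W$, and take $W^*$ from Theorem 1.

Choose $M=2^{\lceil(\log n)^c\rceil}$, with $c$ so large that all the moderate quantities used are $M^{o(1)}$. Keep only the infinitely many $n$ for which separating $L_+$ from $L_-$ requires size above $2^{(\log n)^{c+1}}$. Circuits of size $M^{O(1)}$ then cannot separate them.

The map $F=F_{W^*,r}$ takes values in $\mathbb R^{d_0}$, where $d_0=M^{j+10+o(1)}$. It sends the unit mass at a solution $\xi$ to a zero-one vector $e(\xi)$ with $k_0=M^{o(1)}$ ones. We define three linear objects.

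- $V$ is the coordinate projection onto the marginals of sets of at most $j+1$ hashes of $z$. The vector $\operatorname{enc}(z)=Ve(\xi)$ depends only on $z$. Storing each $g_\omega$ as a table, we can compute it by a circuit of size $M^{O(1)}$.
- $\lambda$ has entries $+1$ and $-1$ at the two label values in the marginal of the label wire, and zeros elsewhere. Thus $\langle\lambda,e(\xi)\rangle$ is the label of $\xi$.
- $Ae=(\Pi e,Ve)$, where $\Pi$ projects onto the orthogonal complement of the range of $F$.

Lemma 6 provides $K_0=M^{j-o(1)}$, a moderate $\Gamma_1\ge1$, and a vector $m$ such that

$$|\langle\lambda,e\rangle|\le\Gamma_1\sqrt{d_0}\,\|Ae\|_2\quad\text{whenever }\|e\|_0\le K_0,\tag{2}$$

$$Am=0,\qquad\langle\lambda,m\rangle=1,\qquad\|m\|_2\le\sqrt{k_0}.\tag{3}$$

So the label feature can be changed without disturbing the checks $A$, but not by a sparse vector. Set

$$\Lambda=n\Gamma_1d_0,\qquad\sigma=n\sqrt{k_0}\,\Lambda,\qquad\Sigma_0^{-1}=A^TA+\Lambda^{-2}\lambda\lambda^T+\sigma^{-2}I.\tag{4}$$

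Let $d=\lceil d_0^{1/a}\rceil$, and let $t=d^{b+o(1)}$ be an odd integer, with $t=1$ if $b=0$. Let $J:\mathbb R^{d_0}\to\mathbb R^d$ repeat each coordinate $t$ times and pad with zeros. The data are

$$x=Ju+g,\qquad u\sim\mathcal N(y\tau m,\Sigma_0),\tag{5}$$

with independent noise $g\sim\mathcal N(0,I_d)$. Hence $\mu=\tau Jm$ and $\Sigma=J\Sigma_0J^T+I$. We choose $\tau>0$ so that $\mu^T\Sigma^{-1}\mu=1$.

## V. Theoretical Results

We begin with the guarantee for truncation, which needs no complexity assumption.

*Theorem 2:* For every mixture with $d\ge3$ and every integer $1\le k<d/2$, there is a weight vector $w$ such that

$$\mathcal L\big(\mathcal C_w^{(k)},k\big)\le\mathcal L^*\big(k\sqrt\kappa\log d\big)+\frac9{\sqrt{\log d}}.$$

Our main result shows that the loss of $\sqrt\kappa$ is forced by efficiency.

*Theorem 3:* Suppose Assumption 1 holds. Let $0<\alpha<1$, $\beta>0$, and $\gamma>\max\{\alpha-\beta/2,0\}$. There is a sequence of mixtures with $d\to\infty$ and $\kappa\le d^\beta$ such that

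1. $\mathcal L^*(d^\alpha)=\bar\Phi(1)+o(1)$;
2. every efficient classifier satisfies $\mathcal L(\mathcal C,d^\gamma)\ge\frac12-o(1)$.

If $\alpha<\beta/2$, we can also require $I\preceq\Sigma\preceq d^\beta I$.

Taking $\beta=2$, $\alpha=1-\epsilon$, and $\gamma=\epsilon$ gives the separation in the abstract, with condition number at most $d^2$. In general, the two theorems immediately give a sharp threshold.

*Corollary 1:* Fix $0<\alpha<1$, $\beta>0$, and $\bar\Phi(1)<\varepsilon<1/2$. Consider sequences of mixtures with $\kappa\le d^\beta$ and $\mathcal L^*(d^\alpha)\le\varepsilon$, attacked with budget $d^\gamma$, where $\gamma>0$.

- If $\gamma<\alpha-\beta/2$, truncation has robust error at most $\varepsilon+o(1)$ on every such sequence.
- If $\gamma>\alpha-\beta/2$ and Assumption 1 holds, then on some such sequence every efficient classifier has robust error at least $1/2-o(1)$.

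## VI. Discussion and Conclusion

For diagonal covariance, Theorem 2 recovers the asymptotic optimality proved in [1]. For correlated data, Theorem 3 rules out the same conclusion for every efficient architecture, including networks with the additional truncation layers suggested in [1]. Truncation nevertheless keeps the best budget exponent that an efficient method can guarantee. The attack in our proof never inspects the sample: it adds one fixed sparse vector for each label.

The lower bound is conditional and concerns the worst covariance with a given $\kappa$. Particular covariance structures may allow better efficient defenses. Our mixtures are not claimed to resemble images, and we do not determine the subpolynomial factors.

## Appendix A: Proof of Theorem 1

We state four lemmas, prove the theorem, and then prove the lemmas. In this appendix, $\|\cdot\|$ is the $\ell_1$ norm and $h_*\nu$ is the image of $\nu$ under $h$. We write $\nu\approx\nu'$ when $\|\nu-\nu'\|\le\Gamma\eta$.

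An indexed family $\mathcal H$ of maps *separates $S$ with loss $\delta$* if there are sets $S_h\subseteq S$ such that $h$ is injective on $S_h$, and each point of $S$ is missing from at most a $\delta$ fraction of the $S_h$. Put $H\nu=(h_*\nu)_{h\in\mathcal H}$. We norm such arrays by averaging their $\ell_1$ norms over $h$, so $\|H\|\le1$. All these spaces are weighted $\ell_1$ spaces, so operator norms multiply under tensor products.

*Lemma 1:* The maps $g_\omega$ can be chosen so that the hashes (1), for every length $2^\ell\le N$, separate each set of at most $M/(200N)$ points with loss $1/32$.

*Lemma 2:* Let $\mathcal H$ separate $S$ with loss $1/16$, and let $B_h$ be sets of at most $s$ values.

(a) There is a linear map $R$ into the measures on $S$ such that $\|R\|\le2$ and $RH\nu=\nu$ for all $\nu$ on $S$.

(b) There is $S'\subseteq S$ with $|S'|\le8s$ such that all $\nu$ on $S$ satisfy
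$$\|\nu1_{S\setminus S'}\|\le2\,\mathbb E_h\|(h_*\nu)1_{B_h^c}\|.$$

(c) If $\mathcal H$ separates every set of at most $2s+1$ points with this loss, then at most $2s$ points $\xi$ have $h(\xi)\in B_h$ for all $h$.

*Lemma 3:* Let $\mathcal H$ separate every set of at most $Q$ points with loss $1/16$, where $Q\ge3$. If $q\ge1$ and $\|\nu\|_0\le(Q/3)^q$, then

$$\|\nu\|\le3^q\sum_{h_1,\dots,h_q\in\mathcal H}\|(h_1,\dots,h_q)_*\nu\|.$$

*Lemma 4:* Every system $W$ has an extension $W^+$ with the following property. If $\rho$ is $(s,\eta)$-sparse on $(W^+,9)$ and $s\le M/\Gamma$, then some $\nu$ on $\mathcal X$ has $\|\nu\|_0\le8s$ and $\nu_{\{i\}}\approx\rho_{\{i\}}$ for every $i\in W$.

*Proof of Theorem 1:* We use induction on $j$. For $j=0$, the allowed sparsity is below one, so $W^*=W$ and $\nu=0$ suffice.

Let $j\ge1$. For a system $Y$, let $\widehat Y$ be its extension by the hashes of $Y$ itself and of every nonempty subset of at most $r$ wires. Put

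$$W_1=\widehat W,\qquad W_2=\widehat W_1,\qquad W_3=W_2^+,\qquad W_4=\widehat W_3.$$

Apply the case $j-1$ to $W_4$, obtaining $W^*$ and a moderate bound $\Gamma'$. All the hash families above separate sets of size up to some $Q=M/\Gamma$.

Choose $\Delta=M/\Gamma_0$, with $\Gamma_0$ moderate and so large that $s'=2\Delta|W_3|^9$ is admissible in Lemma 4 for $W_2$ and $8s'\le Q/2$. Suppose $\rho$ is $(s,\eta)$-sparse on $(W^*,r)$, where $s=\Delta M^{j-1}/(2\Gamma')$. Once $M$ exceeds a suitable moderate bound, we have $Q\ge3$, and each support bound $\Gamma M^j$ below is at most $(Q/3)^{j+1}$.

*Step 1: Decode most fibers.* For $i\in W_4$ and $v\in[M]$, let $\rho^{i,v}=\rho1[\xi_i=v]$. Every nonzero entry of $(\rho^{i,v})_T$ is an entry of $\rho_{T\cup\{i\}}$. For fixed $i$, each entry of $F_{W^*,r}\rho$ is used at most twice in this way. Therefore $\rho^{i,v}$ is $(s_v,\eta_v)$-sparse on $(W^*,r-1)$, with $\sum_vs_v\le2s$ and $\sum_v\eta_v\le2\eta$.

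Call $v$ *heavy for $i$* if $s_v>M^{j-1}/\Gamma'$, and *light* otherwise. Each wire has at most $\Delta$ heavy values. For each light value, induction gives a measure $\nu^{i,v}$. Let $E_i$ be the set of solutions on which $\xi_i$ is light, and put

$$\nu^i=\sum_{v\text{ light}}\nu^{i,v}1[\xi_i=v].$$

Then $\|\nu^i\|_0\le\Gamma'M^j$, and summing the errors gives

$$(\nu^i)_T\approx(\rho1_{E_i})_T\qquad(i\in T\subseteq W_4,\ |T|\le r-1).\tag{6}$$

*Step 2: Combine the fibers.* By (6), the measure $(\nu^i-\nu^{i'})1_{E_i\cap E_{i'}}$ has marginal $\approx0$ on the set consisting of $i$, $i'$, and any $j+1$ hashes of $W_3$. It has at most $\Gamma M^j$ support points, so it is $\approx0$ by Lemma 3.

Order the wires. Define $\nu'(\xi)=\nu^i(\xi)$ for the first $i$ with $\xi\in E_i$, and $\nu'(\xi)=0$ if there is none. Summing the pairwise discrepancies gives $\nu'1_{E_i}\approx\nu^i$. Hence $\rho'=\rho-\nu'$ satisfies

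$$(\rho'1_{E_i})_T\approx0\qquad(i\in T\subseteq W_4,\ |T|\le r-1).\tag{7}$$

*Step 3: Decode the remainder.* Let $U\subseteq W_3$ with $1\le|U|\le r-2$. Let $G_U$ consist of the points of $[M]^U$ whose hashes are all heavy. Lemma 2(c) gives $|G_U|\le2\Delta$. Apply (7) with $T=U\cup\{i\}$ for each hash $i$ of $U$. Since $E_i$ then depends only on $\xi_U$, we obtain

$$\rho'_U\approx\rho'_U1_{G_U}.\tag{8}$$

As $r-2\ge9$, the measure $\rho'$ is $(s',\Gamma\eta)$-sparse on $(W_3,9)$. Lemma 4 gives $\nu''$ with at most $Q/2$ support points. Put $\nu=\nu'+\nu''$. Then $\|\nu\|_0\le\Gamma M^j$, and $\rho-\nu$ has marginal $\approx0$ on each single wire of $W_2$.

*Step 4: Recover larger marginals.* Let $U\subseteq W_1$ with $1\le|U|\le j+1$. By (8), $(\rho-\nu)_U$ is within $\Gamma\eta$ of a measure with at most $Q$ support points. The hashes of $U$ are wires of $W_2$, so Lemma 2(a) gives $(\rho-\nu)_U\approx0$.

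Finally, let $T\subseteq W$ with $1\le|T|\le r$. The measure $(\rho-\nu)_T$ is within $\eta$ of one with at most $\Gamma M^j$ support points. Any $j+1$ hashes of $T$ form a set $U$ of the kind just treated. Lemma 3 gives $(\rho-\nu)_T\approx0$, and summing over $T$ finishes the induction. ∎

*Proof of Lemma 1:* Put $\delta=1/(32N)$ and $Q=M/(200N)$, and choose the $g_\omega$ uniformly at random. For a set of $q\le Q$ points, reveal its $Dq$ images in turn. Each repeats an earlier image under the same map with conditional probability at most $Q/M$. The probability of at least $\delta Dq=4Nq$ repeats is therefore at most

$$\binom{Dq}{\delta Dq}(Q/M)^{\delta Dq}\le2^{-4Nq}.$$

There are at most $M^{2q}\le2^{2Nq}$ such sets. By a union bound, some choice gives every set $S$ of size at most $Q$ at least $(1-\delta)D|S|$ distinct pairs $(\omega,g_\omega(\xi))$. Hall's theorem assigns each point of $S$ exactly $(1-\delta)D$ of its pairs, with no pair assigned twice. Thus the $g_\omega$ separate $S$ with loss $\delta$.

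In (1), keep a point if both of its halves are kept and the resulting pair is kept by $g_{\omega_\ell}$. The losses satisfy $\delta_0=0$ and $\delta_\ell\le2\delta_{\ell-1}+\delta$, so $\delta_\ell\le N\delta=1/32$. ∎

*Proof of Lemma 2:* For (a), define

$$(R_0u)(\xi)=\mathbb E_h\,1[\xi\in S_h]\,u_h(h(\xi)).$$

Injectivity gives $\|R_0\|\le1$. The map $R_0H$ sends the unit mass at $\xi\in S$ to a nonnegative measure of mass at most 1, with at least $15/16$ at $\xi$. Hence $\|R_0H-I\|\le1/8$ on measures on $S$. Take $R=(R_0H)^{-1}R_0$. We also obtain $\|H\nu\|\ge\frac78\|\nu\|$.

For (b), start with $S'=\emptyset$. While some $\xi\in S\setminus S'$ has $h(\xi)\in B_h\cup h(S')$ for at least a quarter of the $h$, add it to $S'$. At termination,

$$\tfrac{15}{16}|S'|\le\mathbb E_h|B_h\cup h(S')|\le s+\tfrac34|S'|,$$

so $|S'|\le8s$. Put $\nu'=\nu1_{S\setminus S'}$. Outside $B_h\cup h(S')$, the measures $h_*\nu$ and $h_*\nu'$ agree. Inside, $h_*\nu'$ has average norm at most $\|\nu'\|/4$. The expectation in (b) is thus at least $(\frac78-\frac14)\|\nu'\|$.

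For (c), a set $S$ of $\lfloor2s\rfloor+1$ such points would satisfy $\frac{15}{16}|S|\le\mathbb E_h|h(S)|\le s$, which is impossible. ∎

*Proof of Lemma 3:* We prove the bound with $C_q=3^q-1$. Lemma 2(a) gives the case $q=1$. For $q>1$, let $E$ denote the sum in the statement. Each $h$ has at most $Q/3$ fibers containing more than $(Q/3)^{q-1}$ support points. By induction on all the other fibers, the points lying in at least one of those other fibers carry norm at most $C_{q-1}E$.

By Lemma 2(c), the remaining measure $\nu'$ has at most $2Q/3$ support points. So $\|\nu'\|\le2\|H\nu'\|\le2(E+C_{q-1}E)$. Altogether, $\|\nu\|\le(3C_{q-1}+2)E=C_qE$. ∎

*Proof of Lemma 4:* Pad $W$ with constant wires to a moderate size $N=2^L\ge n$, and place the wires at the leaves of a complete binary tree. Identify a node $u$ with the wires below it. Let $\Theta$ consist of the pairs $\theta=(\omega,T)$, where $\omega\in[D]^L$, $T\subseteq W$, and $|T|\le3$. For $u$ of height $\ell$, define

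$$f_{u,\theta}(\xi_u)=\big(h_{\omega_1,\dots,\omega_\ell}(\xi_u),\ \xi_{T\cap u}\big),$$

using the same maps $g_\omega$ throughout the tree. This family separates sets of size at most $Q=M/(200N)$ with loss $1/32$. Let $H_u$ be its operator. If $v,v'$ are the children of $u$, then $f_{u,\theta}$ is a function of $(f_{v,\theta},f_{v',\theta})$.

Define *contexts* from the root downward. The root has one context, a constant wire. If $v$ has parent $u$ and sibling $v'$, its contexts are the hashes of all tuples $(f_{v',\theta},c)$, where $\theta\in\Theta$ and $c$ is a context of $u$. Each level multiplies the number of contexts by a moderate factor, and $L\le(\log n)^{O(1)}$. Adding the tree hashes and all contexts therefore gives an extension $W^+$.

Assume $8s\le Q$, and fix the at most $s$ entries witnessing the sparsity of $\rho$. For a tuple $\phi$ of wires, let $B[\phi]$ be the set of its values in those entries whose wire set contains $\phi$. Then $|B[\phi]|\le s$. In any marginal on at most nine wires including $\phi$, the part where $\phi\notin B[\phi]$ has norm at most $\eta$.

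We construct sets $S_u\subseteq[M]^u$ with $|S_u|\le8s$ from the leaves upward. Let $R_u$ be given by Lemma 2(a) for $S_u$, and put $P_u=I-H_uR_u$. Then $\|P_u\|\le3$, and $P_uH_u$ annihilates measures on $S_u$. We claim that every context $c$ of a node $u$ of height $\ell$ satisfies

$$\big\|(P_uH_u\otimes I)(\xi_u,c)_*\rho\big\|\le\epsilon_\ell:=3(138|\Theta|)^\ell\eta.\tag{9}$$

At a leaf, take $S_u=B[\xi_u]$. Now let $u$ have children $v,v'$, and write $\epsilon=\epsilon_{\ell-1}\ge3\eta$.

Fix $\theta'\in\Theta$, and set

$$\phi=(f_{v',\theta'},c),\qquad E=(P_vH_v\otimes I)(\xi_v,\phi)_*\rho.$$

Each tuple $(f_{v,\theta},\phi)$ has at most nine wires, so the part of $E$ with $\phi\notin B[\phi]$ has norm at most $3\eta$. Every hash $h$ of $\phi$ is a context of $v$, so $\|(I\otimes h_*)E\|\le\epsilon$. Lemma 2(a), applied in the $\phi$ coordinate on $B[\phi]$, gives

$$\|E\|\le3\eta+2(\epsilon+3\eta)\le5\epsilon.$$

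Let $Z=(H_v\otimes H_{v'}\otimes I)(\xi_v,\xi_{v'},c)_*\rho$. Averaging over $\theta'$ shows that $\|(P_v\otimes I\otimes I)Z\|\le5\epsilon$, and the same holds for $v'$. Put $\zeta=(R_v\otimes R_{v'}\otimes I)Z$. The identity

$$I-H_vR_v\otimes H_{v'}R_{v'}=P_v\otimes I+H_vR_v\otimes P_{v'}$$

shows that $Z$ is within $15\epsilon$ of $(H_v\otimes H_{v'}\otimes I)\zeta$.

The product family $(f_{v,\theta},f_{v',\theta'})_{\theta,\theta'}$ separates $S_v\times S_{v'}$ with loss $1/16$. Apply Lemma 2(b) with the sets $B[(f_{v,\theta},f_{v',\theta'})]$, and call the resulting set $S_u$. It does not depend on $c$. Summing over the values of $c$, the part of $\zeta$ outside $S_u\times[M]$ has norm at most $2(15\epsilon+\eta)\le31\epsilon$.

Thus $Z$ is within $46\epsilon$ of the image of a measure on $S_u\times[M]$. Restricting to $\theta=\theta'$ multiplies the averaged norm by at most $|\Theta|$. Passing to $f_{u,\theta}$ and applying $P_u$ proves (9).

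At the root $u$, put $\zeta=R_uH_u\rho$. By (9), $(f_{u,\theta})_*(\rho-\zeta)\approx0$ for every $\theta$. For $|T|\le3$, let $\zeta^T$ be the part of $\zeta$ violating a constraint inside $T$. The measure $\rho$ has no such part, and $f_{u,(\omega,T)}$ reveals the violation. Hence $(h_\omega)_*\zeta^T\approx0$ for all $\omega$, and Lemma 2(a) gives $\zeta^T\approx0$. Therefore $\nu=\zeta1_{\mathcal X}$ satisfies $\nu\approx\zeta$. Taking $T=\{i\}$ gives $\nu_{\{i\}}\approx\rho_{\{i\}}$. ∎

## Appendix B: Proof of Theorem 2

We use the following published bound.

*Lemma 5 (Lemma 2 in [1]):* If $\Sigma\succ0$, $\mu^T\Sigma^{-1}\mu=1$, $w\ne0$, and $k<d/2$, then

$$\mathcal L(\mathcal C_w^{(k)},k)\le\frac1{\sqrt{2\log d}}+\bar\Phi\left(\frac{\langle w,\mu\rangle-8k(1+\sqrt{2\log d})\max_i|w_i|\sqrt{\Sigma_{ii}}}{\|\Sigma^{1/2}w\|_2}\right).$$

*Proof of Theorem 2:* Put $\theta_i=\sqrt{(\Sigma^{-1})_{ii}}$ and $B=8k\sqrt\kappa(1+\sqrt{2\log d})$. Let $v$ minimize $\|\Sigma^{-1/2}(\mu-v)\|_2$ subject to $\sum_i\theta_i|v_i|\le B$, and let $\delta$ be the minimum. For $w=\Sigma^{-1}(\mu-v)$, first-order optimality gives

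$$\langle w,v\rangle=B\max_i|w_i|/\theta_i\ge B\kappa^{-1/2}\max_i|w_i|\sqrt{\Sigma_{ii}}.$$

Also $\langle w,\mu\rangle=\delta^2+\langle w,v\rangle$ and $\|\Sigma^{1/2}w\|_2=\delta$. Lemma 5 yields

$$\mathcal L(\mathcal C_w^{(k)},k)\le\bar\Phi(\delta)+1/\sqrt{2\log d}.$$

This also holds when $\delta=0$, since the classifier is then constant.

Now let an attacker shift the mean by $-yv_i$ in coordinate $i$, successively for $i=1,\dots,d$. Each shift preserves the law of the other coordinates. Given those coordinates, it translates a Gaussian of variance $\theta_i^{-2}$. A maximal coupling realizes the shift by changing only coordinate $i$, with probability at most $\theta_i|v_i|/\sqrt{2\pi}$.

The resulting input has law $\mathcal N(y(\mu-v),\Sigma)$, with Bayes error $\bar\Phi(\delta)$. Markov's inequality for the number of changes gives

$$\mathcal L^*(K)\ge\bar\Phi(\delta)-\frac{B}{\sqrt{2\pi}\,K}.$$

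For $K=k\sqrt\kappa\log d$, the last fraction is at most $8/\sqrt{\log d}$. Combining the two bounds proves the theorem. ∎

## Appendix C: Proof of Theorem 3

We need one further lemma, whose proof comes last.

*Lemma 6:* In Section IV-C, for all large retained $n$, there are $K_0=M^{j-o(1)}$, a moderate $\Gamma_1\ge1$, and a vector $m$ satisfying (2) and (3).

*Proof of Theorem 3:* The hypotheses allow us to choose

$$0<a<\beta/2,\qquad0\le b<\gamma,\qquad\alpha<a+b<1,$$

with $b=0$ if $\alpha<\beta/2$. Choose $j$ with $b+aj/(j+10)>\alpha$, and use the mixture (5). For large $n$,

$$tK_0/4\ge d^\alpha,\qquad tk_0\le d^\gamma,\qquad\sigma^2+1=d_0^{2+o(1)}\le d^\beta.$$

Since $\Sigma\succeq I$ and $\Sigma_{ii}\le\sigma^2+1$, we have $\kappa\le d^\beta$. If $t=1$, then also $\Sigma\preceq(\sigma^2+1)I$.

By (4), $\lambda^T\Sigma_0\lambda\le\Lambda^2$. Applying $\lambda$ to one noisy copy of $u$ gives a statistic with mean $y\tau$ and variance at most $\Lambda^2+2$. The normalization therefore implies $\tau^2\le\Lambda^2+2$. In the other direction,

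$$1=\mu^T\Sigma^{-1}\mu\le\tau^2m^T\Sigma_0^{-1}m\le\tau^2\Lambda^{-2}(1+n^{-2}).$$

Thus $\tau=(1+o(1))\Lambda$.

*Part 1: A robust classifier exists.* Given $x'$, let $u'\in\mathbb R^{d_0}$ consist of the medians of the groups of $t$ repeated coordinates. Call $\hat u$ *feasible* if

$$\|\hat u-u'\|_0\le K_0/2,\qquad\|A\hat u\|_2\le5\sqrt{d_0\log d}.$$

Output $+1$ exactly when some feasible $\hat u$ has $\langle\lambda,\hat u\rangle>0$.

With probability $1-o(1)$, we have $\|g\|_\infty\le2\sqrt{\log d}$ and $\|Au\|_2\le2\sqrt{d_0}$. The second bound holds because $Am=0$ and $A^TA\preceq\Sigma_0^{-1}$, so $\|Au\|_2^2$ is bounded by a $\chi^2_{d_0}$ variable.

On this event, an attack of budget $d^\alpha$ controls a majority in at most $K_0/2$ groups. Replace their medians by the corresponding $u_i$, and call the result $u''$. Then $\|u''-u\|_\infty\le2\sqrt{\log d}$. Since $\|A\|_{\rm op}\le\sqrt2$, the vector $u''$ is feasible. Applying (2) to $\hat u-u''$ shows that every feasible $\hat u$ satisfies

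$$|\langle\lambda,\hat u-u\rangle|\le(10\Gamma_1d_0+4)\sqrt{\log d}=o(\Lambda).$$

The Gaussian variable $y\langle\lambda,u\rangle$ has mean $(1+o(1))\Lambda$ and variance at most $\Lambda^2$. The robust error is therefore at most $\bar\Phi(1)+o(1)$. The clean Bayes error gives the matching lower bound.

*Part 2: Efficient classifiers fail.* Take $z\in L_y$ and a solution $\xi$ containing $(z,y)$. On class $y$, subtract $\tau Je(\xi)$ from the input. This changes at most $d^\gamma$ coordinates and replaces the mean of $u$ by $q=\tau(ym-e(\xi))$. By (3),

$$\langle\lambda,q\rangle=0,\qquad A^TAq=-\tau\operatorname{enc}(z),\qquad\|q\|_2\le2\tau\sqrt{k_0}.$$

Let $\tilde q=-\tau\Sigma_0\operatorname{enc}(z)$. Equation (4) gives $q-\tilde q=\sigma^{-2}\Sigma_0q$, so

$$\|\Sigma_0^{-1/2}(q-\tilde q)\|_2\le\|q\|_2/\sigma=O(1/n).$$

Consequently, the attacked input is within $O(1/n)$ in total variation of

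$$\mathcal N\big(G\operatorname{enc}(z),\Sigma\big),\qquad G=-\tau J\Sigma_0.\tag{10}$$

This law can be generated from $z$ without knowing its label or a witness.

Let $\mathcal C$ be efficient. Enlarging its polynomial, we may assume $p(d)\ge d$. Round the entries of $G$ to multiples of $2^{-p(d)}$. Since $\Sigma\succeq I$, this changes (10) by $o(1)$, uniformly in $z$.

Let $p_y$ be the least accuracy of $\mathcal C$ on class $y$ over the attacks above. If its robust error is at most $1/2-\epsilon$ along a subsequence, for a fixed $\epsilon>0$, then $p_++p_-\ge1+2\epsilon$. The probability $\pi(z)$ that $\mathcal C$ outputs $+1$ under (10) then satisfies

$$\pi(z)\ge p_+-o(1)\quad(z\in L_+),\qquad\pi(z)\le p_+-2\epsilon+o(1)\quad(z\in L_-).$$

Draw $n^2$ independent vectors from $\mathcal N(0,\Sigma)$, and estimate $\pi(z)$ by adding each to $G\operatorname{enc}(z)$ and running $\mathcal C$. By Hoeffding's inequality and a union bound, we can fix these vectors so that the estimate is accurate to $\epsilon/2$ for all $2^n$ strings. We can also require their entries to have magnitude at most $d^{O(1)}$.

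Because $G\operatorname{enc}(z)$ lies on the rounding grid, only the rounded noise vectors need to be stored. Comparing the estimate with $p_+-\epsilon$ therefore separates $L_+$ from $L_-$ by a circuit of size $d^{O(1)}=M^{O(1)}$. This contradicts the choice of $n$. ∎

*Proof of Lemma 6:* Let $K_0=M^j/\Gamma$ be the sparsity allowed in Theorem 1, and suppose $\|e\|_0\le K_0$. Choose $\rho$ with $F\rho=e-\Pi e$, and put $\eta=\sqrt{d_0}\|Ae\|_2$. Both $\|F\rho-e\|_1$ and $\|Ve\|_1$ are at most $\eta$. Theorem 1 gives $\nu$ with $\|\nu\|_0\le\Gamma M^j$ and

$$\|VF\nu\|_1\le\Gamma\eta,\qquad|\langle\lambda,e-F\nu\rangle|\le\Gamma\eta.$$

Apply Lemma 3, with $q=j+1$, to the marginal $\nu_z$ on the string $z$. It gives $\|\nu_z\|_1\le\Gamma\eta$. Since $L_+$ and $L_-$ are disjoint, the label of a solution is a function of $z$. Hence $|\langle\lambda,F\nu\rangle|\le\|\nu_z\|_1$, which proves (2).

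Next, suppose the two sets $\{\operatorname{enc}(z):z\in L_\pm\cap\{0,1\}^n\}$ had disjoint convex hulls. A threshold function of $d_0$ bits would separate them. Every such function has integer weights of $O(d_0\log d_0)$ bits [15], so we would obtain a separating circuit of size $M^{O(1)}$.

The hulls therefore meet. There are convex combinations $\bar e_\pm$ of vectors $e(\xi)$ with label $\pm1$ such that $V\bar e_+=V\bar e_-$. The vector $m=(\bar e_+-\bar e_-)/2$ satisfies (3). ∎
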